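# The Cost of an Exact On-Line SOR Sweep for Generic Contact Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Eckhardt applied successive overrelaxation to the dual of a sparse quadratic program, and recommended keeping the full dual matrix in factored form. We ask how cheap a sweep can be made by this or any other organization.

We treat contact problems on square and cubic grids with $n$ nodes and generic coefficients. Arithmetic is exact, precomputation is free, and each residual must be supplied before the next correction is known. In the plane the least number of operations is determined for every ordering of the constraints, up to a factor $O(\log n)$. It is $\Theta(n^{3/2})$ for the lexicographic ordering, the red-black ordering and almost all others, but $O(n\log n)$ for nested orderings. In space every ordering requires $\Omega(n^{5/4})$ operations.

## Contents

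1. Introduction
2. Reduction to an on-line problem
3. Organization of a sweep: Some known results
4. The lower bound: Preliminaries
5. Proof of the lower bound
6. A scheme for arbitrary orderings
7. Numerical considerations
8. Examples

References

## 1. Introduction

We consider the following contact problem. Minimize

$$\tfrac12\,x^TKx-f^Tx\qquad\text{subject to}\qquad x\le\psi. \tag{1.1}$$

Here $x$ is a function on the grid $\mathcal G=\{1,\dots,m\}^D$, with $D\in\{2,3\}$, $m=2^L\ge4$ and $n=m^D$. It is extended by zero outside $\mathcal G$, and

$$x^TKx=\sum_{\{a,b\}}\kappa_{ab}\,(x_a-x_b)^2,\qquad \kappa_{ab}>0. \tag{1.2}$$

The sum runs over the lattice edges with at least one end in $\mathcal G$. For $D=2$ this describes a membrane of variable tension pressed against an obstacle. We write $G=G(\kappa)=K^{-1}$. This matrix is symmetric and all its entries are positive.

The method of Eckhardt [4], which goes back to Hildreth [12] and Cryer [2], relaxes the multipliers of the constraints one after another. Its matrix $M=-\frac12\tilde A\tilde C^{-1}\tilde A^T$ is full. In §§ 2, 7 and 8 of [4] it is proposed to save work through the sparsity of the factors, and a considerable saving is estimated for an elastic bar. The factors depend on the basis chosen for $x$, and more elaborate representations of $M$ are conceivable. Since (1.1) contains only $O(n)$ data, one might hope for a sweep of about $n$ operations.

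We show how far this can go. Assume that $\kappa$ avoids a certain algebraic hypersurface, and that the residuals are computed exactly and on line in the sense of § 2. Then:

1. For $D=2$, a lexicographic or red-black sweep needs $\Theta(n^{3/2})$ operations. So does a sweep in random order, with probability tending to one. By comparison, a complete product $Mu$ takes $O(n\log n)$ operations.
2. For $D=2$, the cost of any ordering is given, up to a factor $O(\log n)$, by a simple geometric quantity. Orderings which finish each dyadic square before leaving it cost $O(n\log n)$.
3. For $D=3$, every ordering needs $\Omega(n^{5/4})$ operations, and the lexicographic one needs $\Omega(n^{3/2})$.

The lower bounds place no restriction on storage, on precomputation, or on the depth of the computation.

## 2. Reduction to an On-Line Problem

With $x=G(f-u)$ and $p=\psi-Gf$, problem (1.1) becomes the complementarity problem (2.8) of [4] for $M=-G$. Let $\pi=(\pi_1,\dots,\pi_n)$ be an ordering of the nodes and let $0<\omega<2$. Step $t$ of the sweep from $u^r$ to $u^{r+1}$ treats the node $i=\pi_t$:

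$$z_t=u_i^r-\frac{\omega}{G_{ii}}\bigl(p_i+(Gu^r)_i+\eta_t\bigr),\qquad u_i^{r+1}=\max(0,z_t),\qquad \delta_t=u_i^{r+1}-u_i^r, \tag{2.1}$$

where

$$\eta_t=\sum_{s<t}G_{\pi_t\pi_s}\,\delta_s. \tag{2.2}$$

Thus $\eta_t$ is needed before $\delta_t$ is known. Every vector $\delta>0$ occurs for a suitable $p$.

**Definition 2.1:** A *scheme* for $\pi$ is a finite sequence of instructions of three kinds:

- read an input;
- apply one of $+,-,\times,/$ to constants or earlier values;
- write a constant or an earlier value.

It must write $\eta_1$, read $\delta_1$, write $\eta_2$, read $\delta_2$, and so on, in this order. Equation (2.2) must hold for all $\delta$ in some nonempty open set. The real constants may depend on $\kappa$ and $\pi$ in any way. The least number of arithmetic operations of a scheme is denoted by $T(\pi)$.

Branching on signs gives no advantage. For almost every input a branching program follows the same path in a neighbourhood of that input, and this path is a scheme.

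The definition covers the use of any factored or multilevel form of $M$, even when all of $p$ is available from the start:

**Lemma 2.1:** Suppose a program without branches performs the sweep for all $p$ and all $u^r\ge0$. Suppose its operations are additions, subtractions, multiplications by constants, and the $n$ projections $z_t\mapsto\max(0,z_t)$ of (2.1) in their order. Then it has at least $T(\pi)$ operations.

**Proof:** Put $u^r=0$. The program expresses $z_t$ as an affine function of $p$ and $\delta_1,\dots,\delta_{t-1}$. The map $p\mapsto z$ is a bijection of $R^n$. The span of the $2n+1$ functions $1,p_i,\delta_t$ contains the $2n+1$ linearly independent functions $1,z_t,\max(0,z_t)$. Hence the former are independent too, and the affine expression must be the one in (2.1–2).

Now put $p=0$. Replace the $t$-th projection by a multiplication which turns $z_t$ into $\eta_t$, followed by writing $\eta_t$ and reading $\delta_t$. The result is a scheme. ■

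We next describe the geometric quantity. For $0\le\ell\le L$, the grid splits into *cubes of level $\ell$*, of side $2^\ell$. The word cube always refers to these sets, also when $D=2$. A cube of level $\ell$ has *weight*

$$a_\ell=2^{\ell(D-1)}.$$

**Definition 2.2:** The *content* $h(A)$ of a set $A\subset\mathcal G$ is the least total weight of a family of cubes covering $A$. A *piece* of $\pi$ is a set of consecutively visited nodes. By $\nu_\ell(\pi)$ we denote the least number of pieces of content at most $a_\ell$ into which $\pi$ can be cut.

The function $h$ is a discrete Hausdorff content of dimension $D-1$. It is monotone and subadditive. If $A'$ is the projection of $A$ along a coordinate axis, then

$$|A'|\le h(A)\le|A|. \tag{2.3}$$

In particular $h(\mathcal G)=a_L$. Throughout, $c$, $c'$ and $c_0$ denote positive absolute constants, and $c$ may change from line to line.

**Theorem 2.1:** For each $D$ and $m$ there is a nonzero polynomial $\Phi$ such that, for all positive $\kappa$ with $\Phi(\kappa)\ne0$ and all orderings $\pi$,

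$$c\,\max_{0\le\ell<L}\ \min(a_\ell^2,n)\,\nu_\ell(\pi)\ \le\ T(\pi)\ \le\ c'\sum_{\ell=0}^{L-1}a_\ell^2\,\nu_\ell(\pi). \tag{2.4}$$

The upper bound holds for every positive $\kappa$, and also for the complete sweep (2.1).

We call $\kappa$ *generic* if $\Phi(\kappa)\ne0$. For $D=2$ we always have $a_\ell^2\le n$. The two sides of (2.4) are then, apart from constants, the maximum and the sum of the same $L$ numbers.

## 3. Organization of a Sweep: Some Known Results

For $D=2$, nested dissection (George [8]) yields a Cholesky factor with $O(n\log n)$ nonzeros. Hoffman, Martin and Rose [13] showed that no elimination order does essentially better. This makes $Gu$ cheap, but a new solution at each step of (2.1) would be very expensive.

Tufo and Fischer [16] use nested dissection to write $G=XX^T$ with $O(n^{3/2})$ nonzeros in $X$. Keeping $X^Tu$ up to date then gives a sweep of $O(n^{3/2})$ operations. This is Eckhardt's factored form in an energy-orthogonal basis. Our result shows that it is optimal for the usual orderings and generic $\kappa$, and that it is far from optimal for nested orderings.

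Lower bounds for products of sparse matrices were given by Shoup and Smolensky [15] and by Kumar and Volk [14]. They concern other matrices, and they become weaker as the number of factors grows. For computations of unrestricted depth, see the account of the difficulties in [14].

Our lower bound uses the classical count of free parameters in a computation with preconditioning (see Winograd [17]). The closest earlier result known to us is the $\Omega(\sqrt n)$ bound per operation for dynamic convolution of Frandsen, Hansen and Miltersen [7]. We take from it the idea that $\sqrt n$ updates and $\sqrt n$ queries may expose a block with $n$ independent entries.

For dynamic problems on planar and separable graphs, Abboud and Dahlgaard [1] and Goranci, Henzinger and Peng [9] obtained polynomial lower bounds from unproved hypotheses. There the graph changes and an adversary selects the operations. Here the matrix is fixed, the ordering is arbitrary and known beforehand, and no such hypothesis is used. We therefore have to find a block with many independent entries inside *every* set of large content.

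The scheme of § 6 combines exact versions of the outgoing and incoming expansions of the multipole method [10] with a recursive subdivision of time, as in on-line multiplication [5]. The subdivision is governed by content rather than by the number of steps.

## 4. The Lower Bound: Preliminaries

The first lemma combines Menger's theorem with a discrete form of Gustin's boxing inequality [11].

**Lemma 4.1:** Let $A$ and $F$ be subsets of a cube $Q_0$. Then $Q_0$ contains at least $c\min(h(A),h(F))$ pairwise vertex-disjoint paths from $A$ to $F$.

**Proof:** Let $S\subset Q_0$ meet every path in $Q_0$ from $A$ to $F$. By Menger's theorem it suffices to bound $|S|$ from below. Let $A^*$ and $F^*$ be the sets of nodes reachable within $Q_0\setminus S$ from $A\setminus S$ and from $F\setminus S$. They are disjoint, so by symmetry we may assume $|A^*|\le|Q_0|/2$.

For $a\in A^*$ let $Q=Q(a)\subset Q_0$ be the smallest cube containing $a$ in which $A^*$ has density at most $1/2$. Let $w$ be its side. In one of its $2^D$ subcubes the density exceeds $1/2$. Hence there are at least $2^{-D-2}w^{2D}$ pairs in $(Q\cap A^*)\times(Q\setminus A^*)$.

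Join each pair by the path which adjusts the coordinates one after another. The first node of this path outside $A^*$ belongs to $S$. A given node lies on at most $Dw^{D+1}$ such paths. Consequently

$$w^{D-1}\le D\,2^{D+2}\,|S\cap Q|.$$

The maximal cubes among the $Q(a)$ are disjoint and cover $A^*$. Thus

$$h(A)\le h(A^*)+|S|\le(1+D\,2^{D+2})\,|S|.\qquad■$$

A *network* is an acyclic directed graph whose arcs are grid edges and carry positive weights. If $W$ is its weight matrix, the entry $(a,b)$ of $(I-W)^{-1}$ is the sum, over all directed paths from $a$ to $b$, of the product of the weights. We call this the *path sum*.

The planar network in the next lemma is of the kind used to parametrize totally positive matrices [6]; see [3] for the electrical counterpart. The spatial one comes from a clique minor of order $m^{3/2}$, as in Wood [18].

**Lemma 4.2:** Let $Q_1$ be a cube of sufficiently large side $w$, and fix one of its faces. This face contains a set $F_1$ of at least $c\,w^{D/2}$ nodes with the following property. Any $2q$ nodes of $F_1$ can be divided into $q$ sources and $q$ sinks so that the $(q,q)$-matrices of path sums from sources to sinks, for networks in $Q_1$, fill a set with nonempty interior.

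**Proof:** We use coordinates $1,\dots,w$ in $Q_1$. The last coordinate is called $z$, and the face is $z=1$. Arcs have weight 1 unless stated otherwise.

*Case $D=2$.* Let $F_1$ be the whole face, and let the given nodes be $(y_k,1)$ with $y_1<\dots<y_{2q}$. The first $q$ are the sources. For $i,j=1,\dots,q$ take the directed segments

- from $(y_i,1)$ to $(y_i,q)$,
- from $(y_1,j)$ to $(y_{q+j},j)$,
- from $(y_{q+j},j)$ to the sink $(y_{q+j},1)$.

This graph is acyclic, and in the region $y>y_q$ the routes to different sinks are disjoint. Give weight $\xi_{ij}$ to the arc from $(y_i,j)$ to $(y_i+1,j)$.

The path sum $\Gamma_{ij}$ from source $i$ to sink $j$ involves only the $\xi_{i'j'}$ with $i'\ge i$ and $j'\le j$. Moreover $\partial\Gamma_{ij}/\partial\xi_{ij}>0$. The Jacobian of $\xi\mapsto\Gamma$ is therefore triangular in a suitable numbering, and nonsingular.

*Case $D=3$.* Put $k=\lfloor\sqrt{w/2}\rfloor$ and fix a bijection $\lambda:\{1,\dots,k\}^2\to\{1,\dots,k^2\}$. A star denotes a coordinate running through $1,\dots,w$. For $k<i\le w/2$ and $1\le\alpha,\beta\le k$ let

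$$A(i,\alpha)=(2i-1,\,2\alpha-1,\,*)\ \cup\ \bigcup_{\beta}\,(2i,\,*,\,2\lambda(\alpha,\beta)-1),$$

$$B(i,\beta)=(2\beta-1,\,2i-1,\,*)\ \cup\ \bigcup_{\alpha}\,(*,\,2i,\,2\lambda(\alpha,\beta)).$$

Each of these sets is connected. They are pairwise disjoint, by the parities of the coordinates and because $i>k$. Every $A(i,\alpha)$ is adjacent to every $B(j,\beta)$, through the edge from $(2i,2j,2\lambda(\alpha,\beta)-1)$ to $(2i,2j,2\lambda(\alpha,\beta))$.

Hence the $k(w/2-k)$ sets $A(i,\alpha)\cup B(i,\alpha)$ are connected, disjoint and pairwise adjacent. Let $F_1$ consist of their nodes $(2i-1,2\alpha-1,1)$.

Divide the given nodes into sources and sinks arbitrarily. In the set of a source take a spanning tree directed away from it. In the set of a sink take one directed towards it. Join each source tree to each sink tree by one arc. The path sums are the weights of these $q^2$ arcs, which are arbitrary positive numbers. ■

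Although $G$ is symmetric, directed networks can be recovered from it.

**Lemma 4.3:** For every network in $\mathcal G$, the matrix $(I-W)^{-1}$ is a limit of matrices $\Lambda_1G(\kappa)\Lambda_2$ with $\kappa>0$ and $\Lambda_1,\Lambda_2$ diagonal.

**Proof:** Let $\hat K$ be symmetric and positive definite, negative on the edges inside $\mathcal G$, and zero in all other off-diagonal positions. As an irreducible Stieltjes matrix it has a positive inverse. Let $g$ be the indicator vector of the nodes having a neighbour outside $\mathcal G$. Put $v=\hat K^{-1}g>0$ and $\Lambda=\operatorname{diag}(v)$.

The row sums of $\Lambda\hat K\Lambda$ are $v_ag_a$. This matrix therefore has the form (1.2), and $\hat K^{-1}=\Lambda G(\kappa)\Lambda$ for some $\kappa>0$. If $\hat K$ is allowed to vanish on some edges, then $\hat K^{-1}$ is a limit of such matrices.

Choose integers $\tau(a)$ which increase strictly along the arcs. Let $\hat K_\varepsilon$ have unit diagonal, and for each arc $a\to b$ let it have the entry $-W_{ab}\,\varepsilon^{\tau(b)-\tau(a)}$ in positions $(a,b)$ and $(b,a)$. All other entries are zero. For small $\varepsilon>0$ this matrix is positive definite. With $E=\operatorname{diag}(\varepsilon^{\tau(a)})$ we have $E\hat K_\varepsilon E^{-1}\to I-W$ as $\varepsilon\to0$. Taking inverses proves the Lemma. ■

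## 5. Proof of the Lower Bound

Square brackets denote submatrices and subvectors. The dimension of a set of matrices means that of its Zariski closure.

**Lemma 5.1:** Let $A\subset\mathcal G$ and $\gamma=\min(h(A),\sqrt n)\ge c_0$. Then there are disjoint sets $Z_1,Z_2\subset A$ such that

$$\dim\{\,G(\kappa)[Z_1,Z_2]:\kappa>0\,\}\ge c\,\gamma^2 .$$

**Proof:** One of the $2^D$ cubes of level $L-1$, say $Q_0$, satisfies $h(A\cap Q_0)\ge2^{-D}h(A)$. Let $Q_1$ be a cube of the same level adjacent to it along a face. Take $F_1$ from Lemma 4.2 in that face of $Q_1$, and let $F$ be the set of neighbours of $F_1$ in $Q_0$. By (2.3), $h(F)=|F_1|\ge c\sqrt n$.

For $c_0$ large enough, Lemma 4.1 gives $2q$ disjoint paths in $Q_0$ from $A\cap Q_0$ to $F$, with $q\ge\max(4,c\gamma)$. Prolong each by one edge to $F_1$, and divide the new ends into sources and sinks according to Lemma 4.2. Let $Z_1$ and $Z_2$ be the corresponding ends in $A$.

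Direct the paths from $Z_1$ to the sources and from the sinks to $Z_2$, with weights 1. Adding them to a network in $Q_1$ gives a network in $\mathcal G$. Its path sums from $Z_1$ to $Z_2$ equal those from the sources to the sinks.

By Lemmas 4.2 and 4.3, the closure of the set of matrices $\Lambda_1G(\kappa)[Z_1,Z_2]\Lambda_2$ has an interior point in $R^{q\times q}$. The two scalings account for at most $2q$ dimensions. The dimension in question is thus at least $q^2-2q\ge q^2/2$. ■

Let a scheme be given, and let $P=\{\pi_{t_0},\dots,\pi_{t_1}\}$ be a piece. By $T_P$ we denote the number of operations performed after $\delta_{t_0}$ is read and before $\delta_{t_1}$ is read. Disjoint pieces count disjoint sets of operations. This is the place where the on-line condition enters.

**Theorem 5.1:** There is a nonzero polynomial $\Phi$, depending only on $D$ and $m$, with the following property. If $\Phi(\kappa)\ne0$, then for every ordering, every scheme, and every piece $P$ with $\min(h(P),\sqrt n)\ge c_0$,

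$$T_P\ge c\,\min(h(P)^2,n). \tag{5.1}$$

**Proof:** Take $Z_1,Z_2\subset P$ from Lemma 5.1, and let $N$ be the dimension occurring there. Fix an input in the open set on which the scheme is correct. Differentiate all values of the scheme at this point with respect to $\delta_{t_0},\dots,\delta_{t_1}$.

Constants, and values obtained before $\delta_{t_0}$ is read, have differential zero. Each of the $T_P$ operations gives a relation

$$dv=\alpha\,dv'+\beta\,dv''$$

between its result and its operands, with two real numbers $\alpha,\beta$. Hence all the numbers

$$\partial\eta_t/\partial\delta_s=G_{\pi_t\pi_s},\qquad t_0\le s<t\le t_1,$$

are polynomials in these $2T_P$ numbers. The polynomials depend only on which values are used as operands and which are written. They do not depend on the constants of the scheme. Since $G$ is symmetric and $Z_1\cap Z_2=\emptyset$, every entry of $G[Z_1,Z_2]$ occurs among these derivatives.

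Suppose $2T_P<N$. Then $G(\kappa)[Z_1,Z_2]$ lies in the image of one of finitely many fixed polynomial maps in fewer than $N$ variables. Each image has dimension less than $N$. So for each of them there is a polynomial which vanishes on it but not on the whole family of Lemma 5.1. Substituting $G(\kappa)[Z_1,Z_2]$ and clearing powers of $\det K$ gives a nonzero polynomial in $\kappa$.

Let $\Phi$ be the product of these polynomials over the finitely many orderings, pieces and maps. If $\Phi(\kappa)\neq0$, then $2T_P\ge N$, which gives (5.1). ■

**Corollary 5.1:** The lower bound in (2.4) holds.

**Proof:** Fix $\ell<L$. Suppose first that $\min(a_\ell,\sqrt n)<c_0$. The forms $\eta_3,\dots,\eta_n$ are distinct, and each involves at least two inputs. Hence $T(\pi)\ge n-2$. Since $\nu_\ell\le n$, this suffices.

Otherwise cut $\pi$ into $\nu_\ell$ pieces of content at most $a_\ell$. We have $\nu_\ell\ge2$, because $h(\mathcal G)=a_L$. By minimality, the union of two consecutive pieces has content greater than $a_\ell$. There are $\lfloor\nu_\ell/2\rfloor\ge\nu_\ell/3$ disjoint unions of this kind. Apply (5.1) to each and add. ■

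## 6. A Scheme for Arbitrary Orderings

In this paragraph $\kappa>0$ is arbitrary. We decompose $G$ according to the cubes and the sweep according to content, and then match the two decompositions level by level.

The *rim* of a cube consists of its nodes with a lattice neighbour outside it. The other nodes form its *interior*. A rim at level $\ell$ has at most $2Da_\ell$ nodes. Let $U_\ell$ be the union of the interiors at level $\ell$, so that $\emptyset=U_0\subset U_1\subset\cdots$. Define

$$H_\ell=\{x:(Kx)_a=0\text{ for all }a\in U_\ell\}.$$

These spaces have three properties:

(a) $H_{\ell+1}\subset H_\ell$.

(b) $H_\ell$ is the direct sum of its subspaces supported in single cubes of level $\ell$.

(c) On a cube of level at most $\ell$, an element of $H_\ell$ is determined by its values on the rim.

Property (b) holds because each defining equation involves only one cube. Property (c) holds because principal submatrices of $K$ are nonsingular.

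Let $G_\ell$ be $K[U_\ell,U_\ell]^{-1}$, extended by zeros, and put $R_\ell=G-G_\ell$. Then $R_0=G$, each $R_\ell$ is symmetric, and the columns of $R_\ell$ lie in $H_\ell$.

The difference $R_\ell-R_{\ell+1}=G_{\ell+1}-G_\ell$ is symmetric and block diagonal with respect to the cubes $Q$ of level $\ell+1$. Its columns lie in $H_\ell$. By (c) each block has rank $O(a_\ell)$. Therefore

$$R_\ell-R_{\ell+1}=\sum_QX_QY_Q^T, \tag{6.1}$$

where $X_Q$ and $Y_Q$ have $O(a_\ell)$ columns, all in $H_\ell$ and supported in $Q$.

For each $j<L$ choose a partition of $\pi$ into $\nu_j$ pieces of content at most $a_j$. Let $\mathcal P_\ell$ be the common refinement of these partitions for $j\ge\ell$, and let $\mathcal P_L=\{\mathcal G\}$. The pieces in $\mathcal P_0$ are single nodes. Since $|\mathcal P_\ell|\le\sum_{j\ge\ell}\nu_j$,

$$\sum_{\ell<L}a_\ell^2\,|\mathcal P_\ell|\le\frac43\sum_{j<L}a_j^2\,\nu_j. \tag{6.2}$$

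We regard pieces of different levels as different objects. The *children* of $P\in\mathcal P_{\ell+1}$ are the members of $\mathcal P_\ell$ contained in it.

For $P\in\mathcal P_\ell$, let the columns of $B_P$ be a basis of the restriction of $H_\ell$ to $P$. By (b) we may take each column supported in one cube of level $\ell$. For $\ell=0$ we take $B_P=(1)$.

A cover of $P$ of weight at most $a_\ell$ uses only cubes of level at most $\ell$. By (c), the matrix $B_P$ therefore has at most $2Da_\ell$ columns, however many nodes $P$ contains. By symmetry of $R_\ell$ there is a matrix $N_P$ with

$$R_\ell[P,P]=B_PN_PB_P^T. \tag{6.3}$$

Let $P'\in\mathcal P_\ell$ be a child of $P$, and let $Q$ be a cube of level $\ell+1$. By (a) and (6.1) there are matrices such that

$$B_P[P',:]=B_{P'}E_{P'},\qquad X_Q[P',:]=B_{P'}S_{P'Q},\qquad Y_Q[P',:]=B_{P'}V_{P'Q}. \tag{6.4}$$

A row of $S_{P'Q}$ or $V_{P'Q}$ vanishes unless the corresponding column of $B_{P'}$ is supported in $Q$. So for fixed $P'$ these matrices have $O(a_\ell^2)$ nonzeros *in total over all $Q$*.

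The matrices $N$, $E$, $S$, $V$ are the constants of the scheme. It keeps a vector $y_Q$, initially zero, for every cube of positive level. It consists of the call $\mathrm{Run}(\mathcal G,0)$ at level $L$, where $\mathrm{Run}(P,\varphi)$ is defined as follows.

0. If $P\in\mathcal P_0$, write $\varphi$, read the next $\delta_t$, and return $\delta_t$.

1. If $P\in\mathcal P_{\ell+1}$, put $\mu=0$. For each child $P'$, in the order of the sweep, perform

$$\begin{aligned}
\varphi'&:=E_{P'}(\varphi+N_P\,\mu)+\textstyle\sum_QS_{P'Q}\,y_Q,\\
\mu'&:=\mathrm{Run}(P',\varphi'),\\
\mu&:=\mu+E_{P'}^T\mu',\qquad y_Q:=y_Q+V_{P'Q}^T\,\mu'.
\end{aligned}$$

   Here $Q$ runs through the cubes of level $\ell+1$ which meet $P'$.

2. Return $\mu$.

**Theorem 6.1:** This is a scheme for $\pi$ with $O(\sum_{\ell<L}a_\ell^2\nu_\ell)$ operations. The complete sweep (2.1) can be performed within the same bound.

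**Proof:** We index $\delta$ by the nodes, and write $P^-$ for the set of nodes visited before $P$. We claim that for $P\in\mathcal P_\ell$ the argument $\varphi$ satisfies

$$B_P\,\varphi=R_\ell[P,P^-]\,\delta[P^-], \tag{6.5}$$

and that the returned vector is $B_P^T\delta[P]$.

The second assertion follows from (6.4) by induction on $\ell$. It shows that, just before the child $P'$ of $P\in\mathcal P_{\ell+1}$ is treated,

$$\mu=B_P[P\cap P'^-,:]^T\,\delta[P\cap P'^-],\qquad y_Q=Y_Q[P'^-,:]^T\,\delta[P'^-].$$

Equation (6.5) is trivial for $\ell=L$. Assume it for $P$. Then (6.1), (6.3) and (6.4) give

$$\begin{aligned}
B_{P'}\varphi'={}&R_{\ell+1}[P',P^-]\,\delta[P^-]+R_{\ell+1}[P',P\cap P'^-]\,\delta[P\cap P'^-]\\
&+(R_\ell-R_{\ell+1})[P',P'^-]\,\delta[P'^-].
\end{aligned}$$

The right side equals $R_\ell[P',P'^-]\,\delta[P'^-]$, which is (6.5) for $P'$. At level 0, equation (6.5) is (2.2).

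Apart from the recursive call, a child in $\mathcal P_\ell$ costs $O(a_\ell^2)$ operations. Thus (6.2) gives the stated count.

The sweep also needs $Gu^r$. The reversed ordering has the same numbers $\nu_\ell$. Apply the schemes for $\pi$ and for its reverse to the vector $u^r$. This gives the contributions of the two strictly triangular parts of $G$. The diagonal part and the rest of (2.1) take $O(n)$ operations, and $n=\nu_0$. ■

This completes the proof of Theorem 2.1.

## 7. Numerical Considerations

**Coefficients.** The generic $\kappa$ form an open dense set of full measure. They include rational coefficients arbitrarily close to those of the homogeneous membrane, so the lower bounds do not depend on high contrast. We assert no lower bound of this kind for the homogeneous membrane itself.

**Accuracy.** The residuals are required exactly. Methods which replace $G$ by an approximation are not covered. For the scheme of § 6 we have counted operations only, and have examined neither rounding errors nor the cost of preparing its constants.

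**Few active constraints.** Eckhardt also recommends exploiting the sparsity of $u$. Suppose $\delta$ vanishes outside a set $A$ and ranges over an open subset of $R^A$. The proof of Theorem 5.1 varies only the inputs at $Z_1\cup Z_2$, so it holds with $h(P\cap A)$ in place of $h(P)$, after enlarging $\Phi$. If $D=2$ and $A$ contains a square of side $w\ge c_0$, a lexicographic sweep still needs $c\,w^3$ operations.

**Other forms of the on-line condition.** The lower bounds also hold for programs with arbitrary arithmetic and branching which never form $\eta_t$, provided they write $u^{r+1}_{\pi_t}$ before reading $p_{\pi_{t+1}},\dots,p_{\pi_n}$ and work for all $p$.

To see this, consider the open set of $p$ on which all $z_t$ are positive. The Jacobian of the outputs of a piece with respect to its inputs is $-J^{-1}$. Here $J$ is triangular, with diagonal entries $G_{ii}/\omega$ and the entries of $G$ below the diagonal. If the piece takes $T_P$ operations from its first input to its last output, these entries are rational functions of $2T_P$ numbers. The proof of Theorem 5.1 applies with rational instead of polynomial maps.

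We make no claim about programs which see all data at once and obtain $u^{r+1}$ by nonlinear means other than the projections of Lemma 2.1.

## 8. Examples

For comparison, consider first the clamped bar of [4], with constraints at the spline knots. Let $\xi_1<\xi_2<\cdots$ be their distances from the clamped end. The influence coefficients are $\xi_s^2(3\xi_t-\xi_s)/6$ for $s\le t$. Two running sums therefore give all $\eta_t$ in $O(n)$ operations. In this one-dimensional case the hoped-for cost is attained.

Now let $D\in\{2,3\}$ and let $\kappa$ be generic. By (2.3), every ordering has $\nu_\ell\le n/a_\ell$. Hence $T(\pi)=O(n^{2-1/D})$ in all cases.

**Lexicographic ordering.** Any $m^{D-1}$ consecutive nodes have distinct projections along the slowest coordinate. By (2.3), $\nu_\ell=n/a_\ell$ for $\ell<L$. Choosing $\ell$ with $\sqrt n/4\le a_\ell\le\sqrt n$ gives $T(\pi)\ge c\,n^{3/2}$.

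**Red-black ordering, $D=2$.** Let each colour be traversed row by row. Any $2m$ consecutive steps contain all $m/2$ nodes of one colour in some row, and so have content greater than $a_{L-2}=m/4$. Thus $\nu_{L-2}\ge m/2$ and $T(\pi)\ge c\,n^{3/2}$.

**Random ordering, $D=2$.** Cut a uniformly random ordering into $m$ blocks of $m$ steps. A block lies within $m/4$ columns with probability at most $2^m4^{-m}$. Hence, with probability at least $1-m2^{-m}$, all blocks have content greater than $m/4$. Again $\nu_{L-2}\ge m/2$.

**Nested orderings.** Suppose every cube is a piece, as for the Morton and Hilbert orderings. Then $\nu_\ell\le n/2^{\ell D}$. The upper bound is $O(n\log n)$ for $D=2$ and $O(n^{4/3})$ for $D=3$.

**Tiles, $D=2$.** Visit the squares of side $w=2^j\ge2$ in a nested order, and traverse each of them lexicographically. Then $\nu_\ell\le n/4^\ell$ for $\ell\ge j$. Any $2w$ consecutive steps contain a row of a tile, so $\nu_{j-1}\ge n/(2w)$. Thus $T(\pi)=\Theta(nw)$ for $\log n\le w\le m$, and every exponent in $(1,3/2]$ occurs.

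**Arbitrary ordering, $D=3$.** A set of content at most $4^\ell$ has at most $8^\ell$ nodes. Hence $\nu_\ell\ge n/8^\ell$. For $\ell=\lfloor3L/4\rfloor$ we have $a_\ell^2=16^\ell\le n$, and (2.4) gives $T(\pi)\ge c\,n\,2^\ell\ge c\,n^{5/4}$.

**Table I.** Order of the number of operations of an exact on-line sweep, for generic coefficients

| $D$ | Ordering | Lower bound | Upper bound |
|---|---|---|---|
| 2 | lexicographic, red-black | $n^{3/2}$ | $n^{3/2}$ |
| 2 | random, with high probability | $n^{3/2}$ | $n^{3/2}$ |
| 2 | tiles of side $w\ge\log n$ | $nw$ | $nw$ |
| 2 | nested | $n$ | $n\log n$ |
| 3 | lexicographic | $n^{3/2}$ | $n^{5/3}$ |
| 3 | best ordering | $n^{5/4}$ | $n^{4/3}$ |

We have not closed the gaps in the last three rows.

## References

1. ABBOUD, A., DAHLGAARD, S. Popular conjectures as a barrier for dynamic planar graph algorithms. Proc. 57th IEEE FOCS (2016).
2. CRYER, C. W. The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control 9, 385–392 (1971).
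3. CURTIS, E. B., INGERMAN, D., MORROW, J. A. Circular planar graphs and resistor networks. Linear Algebra Appl. 283, 115–150 (1998).
4. ECKHARDT, U. Quadratic programming by successive overrelaxation. Report Jül-1064-MA, Kernforschungsanlage Jülich (1974).
5. FISCHER, M. J., STOCKMEYER, L. J. Fast on-line integer multiplication. J. Comput. System Sci. 9, 317–331 (1974).
6. FOMIN, S., ZELEVINSKY, A. Total positivity: tests and parametrizations. Math. Intelligencer 22, 23–33 (2000).
7. FRANDSEN, G. S., HANSEN, J. P., MILTERSEN, P. B. Lower bounds for dynamic algebraic problems. Inform. and Comput. 171, 333–349 (2001).
8. GEORGE, A. Nested dissection of a regular finite element mesh. SIAM J. Numer. Anal. 10, 345–363 (1973).
9. GORANCI, G., HENZINGER, M., PENG, P. Dynamic effective resistances and approximate Schur complement on separable graphs. Proc. 26th ESA (2018).
10. GREENGARD, L., ROKHLIN, V. A fast algorithm for particle simulations. J. Comput. Phys. 73, 325–348 (1987).
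11. GUSTIN, W. Boxing inequalities. J. Math. Mech. 9, 229–239 (1960).
12. HILDRETH, C. A quadratic programming procedure. Naval Res. Logist. Quart. 4, 79–85 (1957).
13. HOFFMAN, A. J., MARTIN, M. S., ROSE, D. J. Complexity bounds for regular finite difference and finite element grids. SIAM J. Numer. Anal. 10, 364–369 (1973).
14. KUMAR, M., VOLK, B. L. Lower bounds for matrix factorization. arXiv:1904.01182 (2019).
15. SHOUP, V., SMOLENSKY, R. Lower bounds for polynomial evaluation and interpolation problems. Comput. Complexity 6, 301–311 (1996/97).
16. TUFO, H. M., FISCHER, P. F. Fast parallel direct solvers for coarse grid problems. J. Parallel Distrib. Comput. 61, 151–177 (2001).
17. WINOGRAD, S. On the number of multiplications necessary to compute certain functions. Comm. Pure Appl. Math. 23, 165–179 (1970).
18. WOOD, D. R. Clique minors in Cartesian products of graphs. New York J. Math. 17, 627–682 (2011).
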